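# Forward selection with fewer than k² observations: sharp sample sizes for model selection consistency

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Linear regression; model selection consistency; sequential cross-validation; sub-Gaussian design.

*MSC 2010:* Primary 62J05; secondary 62F07

*Abstract:* Under sub-Gaussian designs with incoherent covariance, forward selection (FS) is known to recover $k$ active variables out of $p$ when the sample size is much larger than $k^2\log p$. We show that order $k^{3/2}+k\log p$ suffices for generic coefficients, however unbalanced their sizes. The same order suffices for every coefficient vector with adequate signal strength once the selection scores are given random weights close to one. A lower bound shows that both statements are sharp up to constants. The guarantees extend to FS stopped by sequential cross-validation.

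## 1. INTRODUCTION

Consider $n$ observations from the linear model
$$Y_i=\mathbf X_i^T\beta+\epsilon_i,\qquad \beta\in\mathbb R^p,$$
where the errors have variance $\sigma^2$. The goal is to recover $J_*=\{j:\beta_j\ne0\}$, a set of size $k$. Forward selection (FS) builds models $\hat J_1\subset\hat J_2\subset\cdots$, each time adding the variable that most reduces the residual sum of squares.

Wieczorek and Lei (2022) studied FS for sub-Gaussian rows whose pairwise correlations are below $1/(2k-1)$. Their Theorem 3.1 gives $\mathbb P(\hat J_k=J_*)\to1$ when, for fixed $\sigma$,
$$n\gg k^2\log p,\qquad \min_{j\in J_*}|\beta_j|\gtrsim k\sigma\sqrt{\log(p)/n}.$$
Their Theorem 3.2 extends this, under further conditions, to a stopping rule based on sequential cross-validation (SeqCV).

Our first result lowers the exponent of $k$ for this class of designs, given a fixed margin in the correlation bound. Informally, if the active coefficients are independent and their log-magnitudes have densities of order at most $D$, then FS is consistent when
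$$n\gtrsim Dk^{3/2}+k\log p. \tag{1}$$
The coefficients may span arbitrarily many orders of magnitude. With Gaussian errors, the factor $k$ also disappears from the signal condition. For an arbitrary fixed $\beta$, the same guarantee holds after the FS scores are perturbed by random factors in $[1,1+1/D]$.

Our second result carries (1) over to FS+SeqCV. Our third shows that (1) has the exact order, including its dependence on $D$, even for uncorrelated predictors.

Sample sizes of order $k\log p$ are known under stronger distributional assumptions. Tropp and Gilbert (2007) treated orthogonal matching pursuit (OMP) with independent columns, Hashemi and Vikalo (2016) treated FS with iid Gaussian or Bernoulli entries, and Joseph (2013) treated OMP with correlated Gaussian rows. In these settings, the part of a spurious column not explained linearly by the active columns is independent of them. For general sub-Gaussian rows it is only uncorrelated with them. We know of no earlier $k$-step guarantee with $n=o(k^2)$ for this whole class.

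**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle x,y\rangle_n=x^Ty/n$, and $\|x\|_n^2=\langle x,x\rangle_n$. The design $\mathbf X$ has rows $\mathbf X_i$ and columns $X_j$. The matrix $P_J^\perp$ projects onto the orthogonal complement of the columns in $J$. Also $\beta_{\max}=\|\beta\|_\infty$, $\triangle$ is symmetric difference, and $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$. All variables have mean zero, and no intercept is fitted.

## 2. BACKGROUND

### 2.1. Forward selection and weighted scores

For $j\notin J$, define the score
$$s_j^J=\frac{\langle X_j,P_J^\perp Y\rangle_n}{\|P_J^\perp X_j\|_n}.$$
Adding $j$ to $J$ lowers the residual sum of squares by $n(s_j^J)^2$. Given weights $\pi_1,\dots,\pi_p\ge1$, start at $\hat J_0=\emptyset$ and repeatedly add the index maximizing $|s_j^{\hat J_t}|/\pi_j$. Ties go to the smallest index.

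Ordinary FS has $\pi_j\equiv1$. We also consider weights drawn once, independently of everything else. This device is in the spirit of the randomized lasso and randomized OMP of Meinshausen and Bühlmann (2010).

### 2.2. The stopping rule

SeqCV (Wieczorek and Lei, 2022) splits the data into $n_c$ training and $n_v=n-n_c$ test observations. Let $\widehat{MSE}(t)$ be the test error of the least squares fit after $t$ training steps, or its average over a fixed number of such splits. Set
$$\hat k=\min\{t\ge1:\widehat{MSE}(t)\le\widehat{MSE}(t+1)\}.$$
The reported model $\hat J_{\hat k}$ comes from running $\hat k$ steps on all $n$ observations.

## 3. MAIN RESULTS

### 3.1. Path-consistency below the quadratic sample size

Throughout, $k<p$ and $n,k\to\infty$. The constants $K$ and $\eta\in(0,1]$ are fixed, and all other parameters may vary.

**Assumption 1** *We have $J_*=\{1,\dots,k\}$ and $\min_{a\le k}|\beta_a|\ge\beta_0$ for a nonrandom $\beta_0>0$. Given $\beta$, the rows are iid with mean zero, a nonrandom covariance $\Sigma$ with unit diagonal, and $\|u^T\mathbf X_i\|_{\psi_2}\le K\|u\|$ for all $u$. The errors are iid and independent of $(\mathbf X,\beta)$, with mean zero, variance $\sigma^2>0$, and $\|\epsilon_i\|_{\psi_2}\le K\sigma$. The coherence $\mu=\max_{j\ne l}|\Sigma_{jl}|$ satisfies $(2k-1)\mu\le1-\eta$.*

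Wieczorek and Lei state the coherence bound without a margin, but some margin is needed by any method. To see this, take Gaussian data with $p=2k$ and $\Sigma=(1+\mu)I-\mu zz^T$, where $z=(\mathbf 1_k,-\mathbf 1_k)$. The coefficient vectors $(\mathbf 1_k,0)$ and $(0,\mathbf 1_k)$ give laws at Kullback–Leibler divergence $nk\{1-(2k-1)\mu\}/\sigma^2$, which can be arbitrarily small.

The next assumption lists three ways to keep many scores from being nearly tied.

**Assumption 2** *Let $1\le D\le\sqrt k/\log^8k$ and $N=Dk^{3/2}$. One of the following holds:*

- *(a) Generic coefficients: FS is ordinary, and $\beta_1,\dots,\beta_k$ are independent with densities at most $D/|x|$ at each $x$.*
- *(b) Random weights: $\beta$ is nonrandom, $D\ge2/\eta$, and the $\pi_j$ are iid uniform on $[1,1+1/D]$.*
- *(c) Moderate signals: FS is ordinary, $\beta$ is nonrandom, the errors are Gaussian, and $\beta_{\max}\le D\sigma/\sqrt n$.*

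*If the errors are not Gaussian, we also require $\beta_0\ge D^{1/2}k^{1/4}\sigma\sqrt{\log(k)/n}$.*

Case (a) is a smoothed analysis in the sense of Spielman and Teng (2004). For example, take any coefficient vector and multiply its entries by independent uniform factors on $[1,1.01]$. Then (a) holds with $D=101$.

**Assumption 3** *For a sufficiently large constant $C_0=C_0(K,\eta)$:*

1. *Sample size: $n\ge C_0(N+k\log p)$.*
2. *Signal strength: $\beta_0^2\ge C_0\sigma^2\log(p)/n$.*

**Theorem 3.1.** *Under Assumptions 1, 2, and 3,*
$$\mathbb P(\hat J_k=J_*)\to1.$$

The proof occupies Appendices A.1–A.4.

*Remark.* For ordinary FS, Assumption 2 can be dropped from Theorems 3.1 and 3.2 by setting $N=k^2$. This case is elementary. We include it so that the theorems contain those of Wieczorek and Lei for fixed $\sigma$ and $\eta$.

Earlier fixed-design analyses use conditions that make every step safe, whichever active variables have already entered. Examples are Tropp (2004) and Cai and Wang (2011) for OMP, and Soussen et al. (2013) and Ament and Gomes (2021) for FS. We instead show that the path visits only a small family among the $2^k$ subsets of $J_*$. This family has $\exp\{O(\sqrt N)\}$ members and can be specified without looking at $\mathbf X$.

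### 3.2. Consistency with a data-driven model size

**Assumption 4** *Assumptions 2 and 3 hold at both sample sizes $n_c$ and $n$. In addition, $n_c/n_v\to0$ and $(k+\log p)\log(p)/n_c\to0$.*

**Theorem 3.2.** *Under Assumptions 1 and 4, FS+SeqCV satisfies*
$$\mathbb P(\hat J_{\hat k}=J_*)\to1.$$

The proof is in Appendix A.5. For fixed $D$, $\sigma$ and $\beta_0$, a suitable split exists whenever $n\gg k^{3/2}+k\log p+\log^2p$. Theorem 3.2 of Wieczorek and Lei requires $n_c\gg k^2p^2\log p$, $n_v/n_c\gg kp^2\log p$, and a balance condition on the coefficients.

The main issue here is to rule out early stopping when $n_c\ll k^2$. To prevent overfitting we use the classical vanishing training fraction (Shao, 1993; Yang, 2007), and we do not claim that this part of Assumption 4 is necessary.

### 3.3. On the effect of k

**Assumption 5** *The coefficients and weights are nonrandom, with $|\beta_a|\in[1,2]$ for $a\in J_*=\{1,\dots,k\}$ and $\pi_j\in[1,2]$ for all $j$. The errors are $N(0,1)$. Also $n\ge k\log k$ and $\log p=o(n)$.*

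Define the number of near ties at the top by
$$m_*=\#\{a\le k:\ |\beta_a|/\pi_a\ge\beta_{\max}-\sqrt{k/n}\}.$$

**Theorem 3.3.** *Let Assumption 5 hold. There is a row distribution, depending only on $\beta$, with $\Sigma=I$ and $K=3$, that has the following property for an absolute constant $C_1$. If $m_*\ge C_1\sqrt n$, or if $p\ge2k$ and $k\log p\ge C_1n$, then*
$$\mathbb P(\hat J_k=J_*)\to0.$$

When $\hat J_k\ne J_*$, the true model is absent from the path, so every stopping rule fails.

**Corollary 3.1.** *Let $2\le D\le\sqrt k/\log^8k$ and $\log p=o(n)$. Suppose that, for a sufficiently small absolute constant $c_0>0$,*
$$k\log k\le n\le c_0(Dk^{3/2}+k\log p).$$
*In each of cases (a) and (b), there is an instance satisfying Assumptions 1, 2, and 3.2 for which $\mathbb P(\hat J_k=J_*)\to0$.*

Both results are proved in Appendix A.6.

Theorems 3.1 and 3.3 also show that noise can help ordinary FS. Take $p=2k$, $n=\lceil k^{7/4}\rceil$, all active coefficients equal to one, Gaussian errors, and the design of Theorem 3.3. At $\sigma=1$, the probability of success tends to zero. At the much larger noise level $\sigma=\sqrt n/\log k$, case (c) applies with $D=\log k$, and the probability tends to one.

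## 4. DISCUSSION

Over incoherent sub-Gaussian designs, the sample size that FS needs depends on how many scores are nearly tied. Among tied variables, FS chooses according to sampling error, and a spurious column can be aligned with that error. Generic coefficients or random weights limit this effect and lead to the sharp order $Dk^{3/2}+k\log p$.

The lower bound concerns the worst design in the class, and particular designs can need fewer observations. We have not treated vanishing margins $\eta$ or proved sharpness in case (c). We also do not know whether the extra signal condition for non-Gaussian errors can be removed.

## APPENDIX

### A.1. Preliminaries

Write $S=J_*$, and identify $\mathbb R^k$ with the vectors supported on $S$. In A.1–A.5, rescale so that $\beta_0=1$, and put
$$\tau=C_0^{-1/2},\qquad\delta=\sqrt{k/n},\qquad\gamma_0=\sqrt{k/N}.$$
Thus $\delta\le\tau\gamma_0$ and $k^{-1/2}\le\gamma_0\le k^{-1/4}$. The weights lie in $[1,1+\eta/2]$.

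Constants $c,C$ depend only on $K$ and $\eta$, never on $\tau$. We take $\tau$ small and $k$ large, and work on the intersection of the events below, whose probability tends to one.

Let $\hat\Sigma=\mathbf X^T\mathbf X/n$ and $\Gamma=\hat\Sigma_{SS}$. Let $E$ consist of the first $k$ columns of $\hat\Sigma-\Sigma$, and let $E_S=\Gamma-\Sigma_{SS}$. Put $M=\Sigma_{SS}-I$. We have $\mu\le1/k$, and the absolute row and column sums of $M$ are at most $1/2$.

**Concentration.** The product $(x^T\mathbf X_i)(y^T\mathbf X_i)$ has sub-exponential norm at most $K^2\|x\|\|y\|$. Bernstein's inequality (Vershynin, 2018, Section 2.8) and a union bound give the following. For a fixed family of at most $e^h$ pairs $(x,y)$, where $\log k\le h\le Cn$, with probability at least $1-k^{-10}$ all pairs satisfy
$$|x^T(\hat\Sigma-\Sigma)y|\le C\|x\|\|y\|\sqrt{h/n}.\tag{A1}$$
Applying this to nets of unit spheres gives
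$$\|E_S\|\le C\delta,\qquad\max_j\|(\hat\Sigma-\Sigma)_{S\cup j,S\cup j}\|\le C\sqrt{(k+\log p)/n}.\tag{A2}$$
In particular, the eigenvalues of $\Gamma$ lie in $[1/4,2]$. Since $k^3/N\le N$ and $k^2/N\le k$, (A2) also gives
$$\|Ex\|_\infty\le C\tau\,\frac{\|x\|}{\gamma_0\sqrt k}\quad\text{for all }x\in\mathbb R^k.\tag{A3}$$

Write $Y=\mathbf X_Sb+\hat\epsilon$, where $b$ is the least squares estimate on $S$. Given $\mathbf X$, sub-Gaussian tail bounds for linear functions of $\epsilon$ yield
$$\|b-\beta\|_\infty\le C\sigma\sqrt{\log(k)/n}\le C\tau,\qquad\max_j|\langle X_j,\hat\epsilon\rangle_n|\le C\tau.\tag{A4}$$

**A proxy for $b$.** We choose $\theta\in\mathbb R^k$ so that
$$\|\theta-\beta\|_\infty\le1/2,\qquad\|b-\theta\|_\infty\le C\gamma_0.\tag{A5}$$
In the case $N=k^2$, take $\theta=b$. Under Assumption 2 with non-Gaussian errors, take $\theta=\beta$ and use (A4) with the extra signal condition.

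Under Assumption 2 with Gaussian errors, put $\xi=\sqrt n\,\Gamma^{1/2}(b-\beta)/\sigma$, using a fresh standard normal vector if $\Gamma$ is singular. Then $\xi\sim N(0,I)$ is independent of $(\mathbf X,\beta,\pi)$. Take
$$\theta=\beta+\sigma n^{-1/2}\Sigma_{SS}^{-1/2}\xi.$$
Since $\|\Gamma^{-1/2}-\Sigma_{SS}^{-1/2}\|\le C\delta$, Gaussian tail bounds given $\mathbf X$ prove (A5).

Under Assumption 2, the law of $\mathbf X$ given $(\beta,\theta,\pi)$ is therefore its law given $\beta$. So (A1) applies to families determined by $(\beta,\theta,\pi)$.

**Residual coefficients.** For $J\subset S$, define $u^J(y)$ and $v^J$ in $\mathbb R^k$ by
$$u^J(y)=y\text{ off }J,\quad(\Sigma_{SS}u^J(y))_J=0;\qquad v^J=b\text{ off }J,\quad(\Gamma v^J)_J=0.$$
Write $u^J=u^J(\theta)$. Note that $P_J^\perp Y=\mathbf X_Sv^J+\hat\epsilon$ and $u^S=v^S=0$.

**Lemma A.1.**

*(i) We have $\|u^J(y)\|_\infty\le\|y_{S\setminus J}\|_\infty$. If $|y_a|\le\rho$ off $J\cap J'$, then*
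$$\|u^J(y)-u^{J'}(y)\|_1\le4\rho|J\triangle J'|,\qquad\|u^J(y)-u^{J'}(y)\|^2\le8\rho^2|J\triangle J'|.$$

*(ii) If $J\ne S$ and $|\theta_a|\le\rho$ off $J$, then $\|v^J-u^J\|\le C\gamma_0\sqrt k\,\rho$. Moreover, for $j\notin J$,*
$$|s_j^J-\Sigma_{jS}u^J|\le C\gamma_0\rho+2|(Ev^J)_j|+C\tau\rho\,\mathbf 1\{j\notin S\}.$$

*(iii) If $J\subset J'$ and $|J'\setminus J|\le\ell$, then $w=v^J-v^{J'}$ is supported on $J'$. It satisfies $(\Gamma w)_J=0$ and $\|w_J\|\le C(\delta+\sqrt{\ell/k})\|w\|$.*

*Proof.* (i) On $J$ we have $u^J(y)=-Mu^J(y)$, which gives the first bound. If $J'=J\cup\{l\}$, the difference $w=u^J(y)-u^{J'}(y)$ is supported on $J'$ and satisfies $w_J=-(Mw)_J$. Hence $\|w\|_1\le2|w_l|\le4\rho$. In general, pass from $J$ to $J'$ through $J\cap J'$, one index at a time. The last bound follows from $\|w\|^2\le\|w\|_1\|w\|_\infty$.

(ii) Note that $\rho\ge1/2$. The vector $v^J-u^J$ equals $b-\theta$ off $J$, and $(\Gamma(v^J-u^J))_J=-(E_Su^J)_J$. So (A2) and (A5) bound its norm as claimed.

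The numerator of the score is $\Sigma_{jS}v^J+(Ev^J)_j+\langle X_j,\hat\epsilon\rangle_n$. The last term vanishes for $j\in S$, and
$$|\Sigma_{jS}(v^J-u^J)|\le\|b-\theta\|_\infty+k^{-1/2}\|v^J-u^J\|\le C\gamma_0\rho.$$
The squared denominator is $\hat\Sigma_{jj}-\hat\Sigma_{jJ}\Gamma_{JJ}^{-1}\hat\Sigma_{Jj}$. By (A2), it differs from one by at most $C(\delta+1/k)$ for $j\in S$, and by at most $C(\tau+1/k)$ otherwise. Finally, $|\Sigma_{jS}u^J|\le2\rho$.

(iii) The first two claims follow from the definition. With $G=J'\setminus J$, they give $w_J=-\Gamma_{JJ}^{-1}\Gamma_{JG}w_G$, and $\|\Gamma_{JG}\|\le\sqrt{\ell/k}+C\delta$. ∎

**The restricted path.** Following Tropp and Gilbert (2007), run the algorithm on the active columns alone. This gives $\emptyset=J_0\subset\dots\subset J_k=S$. Put $v_t=v^{J_t}$. For $t<k$, let
$$\lambda_t=\max_{a\in S\setminus J_t}|s_a^{J_t}|/\pi_a,\qquad\bar\theta_t=\max_{a\in S\setminus J_t}|\theta_a|,\qquad\rho_t=2^{\lceil\log_2\bar\theta_t\rceil}.$$
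The $\rho_t$ are nonincreasing and at least $1/2$. They belong to a set $\mathcal R$ of at most $k$ powers of two determined by $\theta$.

Set $R=8/\eta$. Call step $t$, from $J_t$ to $J_{t+1}$, *regular* if $\lambda_t\ge\rho_t/4$ and the entering index $a$ has $|\theta_a|\ge\rho_t/R$.

**Lemma A.2.** *There is $c_1=c_1(\eta)>0$ such that, if $\|Ev_t\|_\infty\le c_1\rho_t$, then step $t$ is regular and $|s_j^{J_t}|<\lambda_t$ for every $j\notin S$.*

*Proof.* Set $\theta_j=0$ for $j\notin S$. For every $j\notin J_t$,
$$|\Sigma_{jS}u^{J_t}-\theta_j|\le k\mu\bar\theta_t\le\{(1-\eta)/2+1/k\}\bar\theta_t.$$
For small $c_1$ and $\tau$, Lemma A.1(ii) then gives $|s_j^{J_t}-\theta_j|\le(1/2-\eta/4)\bar\theta_t$. Hence
$$\lambda_t\ge\frac{(1/2+\eta/4)\bar\theta_t}{1+\eta/2}=\frac{\bar\theta_t}2.$$
Any $j$ with $|s_j^{J_t}|\ge\lambda_t$ therefore has $|\theta_j|\ge\eta\bar\theta_t/4\ge\rho_t/R$. ∎

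### A.2. A small family of threshold rules

Assumption 2 is in force in A.2 and A.3. Fix $\gamma\in\{\gamma_0,\gamma_1\}$, where $\gamma_1=\gamma_0\log k$, and put
$$m=Dk\gamma,\qquad H=\gamma^{-2}\log^2k.$$
Since $N\le k^2/\log^8k$, we have
$$k\gamma_0\le m\le k,\qquad\log k\le H\le m/\log^2k.\tag{A6}$$

For a finite, possibly empty, list $\nu$ of pairs $(\lambda_i,f_i)\in[1/4,\infty)\times[-R,R]^k$, define the thresholds
$$U_a^\nu=\min\{2,\ \min_i(\pi_a\lambda_i-f_{ia})\},\qquad L_a^\nu=\max\{-2,\ \max_i(-\pi_a\lambda_i-f_{ia})\}.$$

**Lemma A.3.** *There is a nonrandom family $\mathcal N$ of lists, with $\log|\mathcal N|\le CH$, that has the following property. Take any chain $J_0\subset\dots\subset J_k=S$ with $|J_t|=t$, any $y$ with $\|y\|_\infty\le R$, any set of times $\mathcal T$, and any numbers $\lambda_t\ge1/4$. Then the thresholds of the list $(\lambda_t,Mu^{J_t}(y))_{t\in\mathcal T}$ are all within $\gamma$ of those of some $\nu\in\mathcal N$.*

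*Proof.* We use Maurey's sampling argument (Pisier, 1981). Let $\Delta_i=u^{J_i}(y)-u^{J_{i+1}}(y)$, so that $\sum_i\|\Delta_i\|_1\le4Rk$. Draw $(i,l)$ with probability $|\Delta_{il}|/(4Rk)$, and make a null draw with the remaining probability. The vector
$$4Rk\,\mathrm{sign}(\Delta_{il})\,M_{\cdot l}\,\mathbf 1\{i\ge t\},$$
set to zero for a null draw, has mean $Mu^{J_t}(y)$ and entries bounded by $4R$. By Hoeffding's inequality, some sample of $q=\lceil C\gamma^{-2}\log k\rceil$ draws approximates all these means within $\gamma/2$, in every coordinate and at every time.

Sort the draws by decreasing $i$. At each time, the sample average is one of $q+1$ partial sums. These sums are determined by the sorted signed indices $l$, for which there are at most $(2k+1)^q$ choices.

Group the times in $\mathcal T$ by their partial sum. Only the smallest $\lambda_t$ in each group affects the approximate thresholds. Truncate it at $R+2$, which changes no threshold, and round it to a grid of mesh $\gamma/4$ in $[1/4,R+2]$. Allowing for empty groups, this gives at most $(C/\gamma)^{q+1}$ further choices. ∎

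A *label* is a pair $\alpha=(\rho,\nu)\in\mathcal R\times\mathcal N$. There are at most $e^{CH}$ labels. Let $S_\rho=\{a:\rho/R\le|\theta_a|\le\rho\}$, and define
$$F^\alpha=\{a:|\theta_a|>\rho\}\cup\{a\in S_\rho:\ \theta_a/\rho>U_a^\nu\text{ or }\theta_a/\rho<L_a^\nu\}.$$
For $a\in S_\rho$ and $A\subset S_\rho$, put
$$d_a^\alpha=\min\{|\theta_a/\rho-U_a^\nu|,\ |\theta_a/\rho-L_a^\nu|\},\qquad\omega^\alpha(A)=\sum_{a\in A}(1+d_a^\alpha/\gamma).$$
We call $\omega^\alpha(A)$ the cost of $A$.

**Lemma A.4.** *With probability tending to one, for every label $\alpha$ and every $x\ge1$,*
$$\#\{a\in S_\rho:d_a^\alpha\le x\gamma\}\le Cxm.$$

*Proof.* The claim is trivial for $x\gamma\ge1$, and it suffices to treat powers of two. Fix such an $x<1/\gamma$, a list $\nu\in\mathcal N$, and any power of two $\rho$. Let $Z$ count the indices in the display that also have $|\theta_a-\beta_a|\le1/2$. By (A5), this restriction is harmless. After suitable conditioning, $Z$ is a sum of independent indicators, each with mean at most $CDx\gamma$:

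- In case (a), condition on $\theta-\beta$. If the shift of coordinate $a$ is at most $1/2$ in size, then $\theta_a$ has density at most $2D/|z|$ at $z$. This is at most $2DR/\rho$ on the relevant range.
- In case (b), condition on $\theta$. Within distance $x\gamma<1$ of $\theta_a/\rho$, the caps $\pm2$ are inactive. The uncapped thresholds are monotone in $\pi_a$ with slope at least $1/4$ in absolute value, and $\pi_a$ has density $D$.
- In case (c), $\Sigma_{SS}^{-1}\succeq\frac23I$. So $\theta$ is distributed as a $N(0,\frac{2\sigma^2}{3n}I)$ vector plus an independent vector, on which we condition. The conditional densities are at most $D/\beta_{\max}$, hence at most $2D/|z|$ when $|z-\beta_a|\le1/2$.

The conditional mean $\bar Z$ is thus at most $C'xm$, with $C'\ge1$. For $r=\lceil2eC'xm\rceil$, the conditional probability that $Z\ge r$ is at most $(e\bar Z/r)^r\le e\bar Z\,2^{1-r}$. Each index belongs to at most $C$ of the sets $S_\rho$, so the sum of $\bar Z$ over all $\rho$ is at most $Ck$. The total failure probability is at most $Ck^2|\mathcal N|2^{-m}$, which tends to zero by (A6). ∎

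Let $\mathcal F$ consist of $S$ and all the sets $F^\alpha$. For $Q\ge m$ and $1\le r\le Q$, define
$$\mathcal J(Q)=\mathcal F\cup\{F^\alpha\triangle A:\ \alpha=(\rho,\nu),\ A\subset S_\rho,\ \omega^\alpha(A)\le Q\},$$
$$\mathcal G(r,Q)=\{G:\ |G|\le r,\ G\subset J\triangle J'\text{ for some }J,J'\in\mathcal J(Q)\text{ with }|J\triangle J'|\le Q\}.$$
These families depend only on $(\theta,\pi)$.

**Lemma A.5.** *On the event of Lemma A.4,*
$$|A|^2\le Cm\,\omega^\alpha(A),\qquad\log|\mathcal J(Q)|\le CQ,\qquad\log|\mathcal G(r,Q)|\le C(H+\sqrt{rQ}).$$

*Proof.* Rank $S_\rho$ by increasing $d_a^\alpha$. The rank of $a$ is at most $Cm(1+d_a^\alpha/\gamma)$. The ranks in $A$ sum to at least $|A|^2/2$, which gives the first claim.

A set of size $r$ and cost at most $Q$ has rank sum at most $CQ^2$. The number of such sets is at most
$$\frac{(CQ^2)^r}{(r!)^2}\le(CQ/r)^{2r}\le e^{C\sqrt{rQ}}.$$
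Summing over $r\le Q$ and over labels proves the second claim.

A member of $\mathcal G(r,Q)$ is a union of three sets of size at most $r$. Two have cost at most $Q$ under some label. The third lies in $F\triangle F'$, for some $F,F'\in\mathcal F$ with $|F\triangle F'|\le3Q$. Given $F$ and $F'$, it has at most $(3eQ/r)^r$ possible values. Combining these counts proves the third claim. ∎

### A.3. Localization of the path

Let $T^*$ be the first irregular step, or $k-1$ if there is none.

**Proposition A.6.** *With probability tending to one, the following holds for every $T\le T^*$. We have $J_T\in\mathcal J(Cm)$, and some $F_T\in\mathcal F$ containing $\{a:|\theta_a|>\rho_T\}$ satisfies $|J_T\triangle F_T|\le Cm$.*

*Proof.* **Step 1: choice of labels.** For $T\le T^*$, put $\rho=\rho_T$ and let $t_0\le T$ be the first time with $\rho_{t_0}\le R\rho$. All steps before $T$ are regular. Hence $J_T$ consists of $\{a:|\theta_a|>\rho\}$ and a subset of $S_\rho$, and no member of $S_\rho$ enters before step $t_0$.

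For $t\ge t_0$, the vector $u^{J_t}$ depends only on entries of $\theta$ bounded by $R\rho$. So Lemma A.3 applies to the list $(\lambda_t/\rho,Mu^{J_t}/\rho)_{t_0\le t<T}$ and gives some $\nu_T\in\mathcal N$. Put
$$\alpha_T=(\rho,\nu_T),\qquad F_T=F^{\alpha_T},\qquad A_T=J_T\triangle F_T\subset S_\rho.$$
Also put $F_k=S$. Let $Q$ be the smallest integer with $Q\ge m$ and $Q\ge\max_{T\le T^*}\omega^{\alpha_T}(A_T)$. Thresholds are bounded, so $Q\le Ck/\gamma\le k^2$. We must show that $Q\le Cm$.

**Step 2: each disagreement needs a sampling error.** Fix $T\le T^*$. For the rest of the proof, divide $\theta,u,v,s$ and $\lambda$ by $\rho_T$. Let $f_t=Mu^{J_t}$, and let $U_a^*$ be the upper threshold of the exact list in Step 1. By Lemma A.1(ii), for $t_0\le t<T$ and $a\in S\setminus J_t$,
$$|s_a^{J_t}-\theta_a-f_{ta}|\le e_{ta}:=C\gamma+2|(Ev_t)_a|.$$

Suppose $a\in F_T\setminus J_T$, say with $\theta_a>U_a^{\nu_T}$. Then $U_a^*<2$, so $U_a^*=\pi_a\lambda_t-f_{ta}$ for some $t\in[t_0,T)$. Since $s_a^{J_t}\le\pi_a\lambda_t$, we obtain $\theta_a\le U_a^{\nu_T}+\gamma+e_{ta}$.

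Suppose instead $a\in J_T\setminus F_T$. It enters at some step $t\in[t_0,T)$, say with $s_a^{J_t}=+\pi_a\lambda_t$. Then $U_a^{\nu_T}-\gamma-e_{ta}\le\theta_a\le U_a^{\nu_T}$.

The remaining cases are symmetric, using the lower threshold. Thus each $a\in A_T$ has a time $t(a)\in[t_0,T)$ with $d_a^{\alpha_T}\le\gamma+e_{t(a),a}$. For suitable signs $x_a$,
$$\omega^{\alpha_T}(A_T)\le C|A_T|+\frac{2\,\Xi}{\gamma},\qquad\Xi=\sum_{a\in A_T}x_a(Ev_{t(a)})_a.\tag{A7}$$

**Step 3: the bound $\Xi\le C\delta Q$.** By (A1) and Lemma A.5, every $x\in\{0,\pm1\}^k$ with support in $\mathcal G(r,Q)$ satisfies
$$|x^TE_S(u^F-u^{F'})|\le C\sqrt{r/n}\,\{\sqrt H+(rQ)^{1/4}\}\,\|u^F-u^{F'}\|,\tag{A8}$$
$$|x^TE_S(u^J-u^F)|\le C\sqrt{rQ/n}\,\|u^J-u^F\|,\tag{A9}$$
$$\|(E_Sx)_G\|\le C\sqrt{r/n}\,\{\sqrt H+(rQ)^{1/4}+(\ell Q)^{1/4}\},\tag{A10}$$
for all $F,F'\in\mathcal F$, $J\in\mathcal J(Q)$ and $G\in\mathcal G(\ell,Q)$. For (A10), use a $1/2$-net of the unit sphere on $G$, of size at most $5^\ell$. Each family has at most $e^{Ck}$ distinct members, so we can always take $h\le Cn$ in (A1). A union bound makes the inequalities simultaneous over integers $Q\in[m,k^2]$ and $r,\ell\le\min(Q,k)$. They therefore apply to our random $Q$.

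We now decompose time dyadically, as in the Rademacher–Menshov inequality. By the binary expansion of $t(a)-t_0$, the vector $v_{t(a)}$ equals $v_{t_0}-v_k$ minus increments over dyadic intervals, at most one of each length $\ell=1,2,4,\dots$. Treat $[t_0,k]$ as one additional level, with $\ell=k$. Then $\Xi\le\sum_\ell\Xi_\ell$, where
$$\Xi_\ell=\sum_I|x_I^TE_Sw_I|.$$
Here $I=[t,t']$ runs over at most $k/\ell$ nonoverlapping intervals, and $w_I=v_t-v_{t'}$. The vector $x_I$ retains the signs of those $a$ whose expansion uses $I$. If its support has size $r_I\ge1$, that support belongs to $\mathcal G(r_I,Q)$. At each level, $\sum_Ir_I\le Q$.

All sets $J_t,F_t$ at the endpoints contain $\{a:|\theta_a|>R\}$, so Lemma A.1 applies to them with $\rho=R$.

*Long intervals, $\ell>Q$.* At both endpoints write
$$v_t=u^{F_t}+(u^{J_t}-u^{F_t})+(v_t-u^{J_t}).$$
We have $\|u^{F_t}-u^{F_{t'}}\|\le C\sqrt\ell$, because $|F_t\triangle F_{t'}|\le\ell+2Q$. The other two terms have norms at most $C\sqrt Q$ and $C\gamma_0\sqrt k$. Applying (A8), (A9) and (A2) to the three terms, and using $k\gamma_0\le Q$, gives
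$$|x_I^TE_Sw_I|\le C\sqrt{r_I/n}\,\{\sqrt{\ell H}+\sqrt\ell\,(r_IQ)^{1/4}+Q\}.$$
By Hölder's inequality, $\sum r_I^{1/2}\le(Qk/\ell)^{1/2}$ and $\sum r_I^{3/4}\le Q^{3/4}(k/\ell)^{1/4}$. Therefore
$$\Xi_\ell\le C\delta Q\{\sqrt{H/Q}+(\ell/k)^{1/4}+\sqrt{Q/\ell}\}.\tag{A11}$$

*Short intervals, $\ell\le Q$.* The set $G=J_{t'}\setminus J_t$ belongs to $\mathcal G(\ell,Q)$. Apply (A10) to the part of $w_I$ on $G$. Apply (A2) and Lemma A.1(iii) to the part on $J_t$. Since $\sqrt\ell\le(\ell Q)^{1/4}$ and $\sqrt k\,\delta\le\sqrt{Q\gamma_0}$, we get
$$|x_I^TE_Sw_I|\le C\sqrt{r_I/n}\,\|w_I\|\,\{\sqrt H+(r_IQ)^{1/4}+(\ell Q)^{1/4}+\sqrt{Q\gamma_0}\}.$$

The vectors $\mathbf X_Sw_I$ are projections of $\mathbf X_Sv_{t_0}$ onto mutually orthogonal subspaces, so $\sum\|w_I\|^2\le Ck$. Lemma A.1 also gives $\|w_I\|^2\le C(\ell+k\gamma_0^2)$. By Hölder's inequality,
$$\sum r_I^{1/2}\|w_I\|\le C\sqrt{Qk},\qquad\sum r_I^{3/4}\|w_I\|\le CQ^{3/4}\{k(\ell+k\gamma_0^2)\}^{1/4}.$$
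Therefore
$$\Xi_\ell\le C\delta Q\{\sqrt{H/Q}+(\ell/k)^{1/4}+(\ell/Q)^{1/4}+\sqrt{\gamma_0}\}.\tag{A12}$$

In (A11) and (A12), the terms involving $\ell$ form bounded geometric sums. The other terms are $O(1/\log k)$ by (A6) and $\gamma_0\le k^{-1/4}$, and there are $O(\log k)$ levels. Hence $\Xi\le C\delta Q$.

**Step 4: conclusion.** Insert this bound and Lemma A.5 into (A7), and maximize over $T\le T^*$. Since $\delta/\gamma\le\tau$,
$$Q\le m+1+C\sqrt{mQ}+C\tau Q.$$
For small $\tau$ this forces $Q\le Cm$. ∎

### A.4. Proof of Theorem 3.1

We show that, with probability tending to one, for all $t<k$,
$$\|Ev_t\|_\infty\le C\tau\rho_t,\qquad\|Eu^{J_t}(\beta-b)\|_\infty\le C\tau.\tag{A13}$$
Lemma A.2 then shows, by induction on $t$, that the unrestricted algorithm follows the restricted path. This proves the theorem.

If $N=k^2$, (A13) follows directly from (A2), because $\|v_t\|\le C\sqrt k\rho_t$ and $\|u^{J_t}(\beta-b)\|\le\sqrt k$.

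Under Assumption 2, apply Proposition A.6 at both $\gamma_0$ and $\gamma_1$. Denote the corresponding quantities by $m_i$, $H_i$ and $F_t^i$, for $i=0,1$. For $t\le T^*$, write
$$u^{J_t}=u^{F_t^1}+(u^{F_t^0}-u^{F_t^1})+(u^{J_t}-u^{F_t^0}).$$
By Lemma A.1(i), the three terms have squared norms at most $Ck\rho_t^2$, $Cm_1\rho_t^2$ and $Cm_0\rho_t^2$. They range over families determined by $(\theta,\pi)$, with log-cardinalities at most $CH_1$, $CH_0$ and $Cm_0$, respectively. Moreover,
$$kH_1=N,\qquad m_1H_0\le N,\qquad m_0^2=N.$$
Pairing each family with the $p$ coordinate vectors in (A1) gives
$$\|Eu^{J_t}\|_\infty\le C\rho_t\sqrt{(N+k\log p)/n}\le C\tau\rho_t.$$
The same decomposition, applied to the bounded vector $\beta-\theta$, gives $\|Eu^{J_t}(\beta-\theta)\|_\infty\le C\tau$.

The remainders $v_t-u^{J_t}$ and $u^{J_t}(\theta-b)$ have norms at most $C\gamma_0\sqrt k\rho_t$ and $C\gamma_0\sqrt k$. So (A3) yields (A13) for $t\le T^*$. By Lemma A.2, step $T^*$ is then regular. Hence no step is irregular, and $T^*=k-1$. ∎

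### A.5. Proof of Theorem 3.2

We show that, on one split, the test error decreases strictly up to size $k$ and increases strictly at size $k+1$, with probability tending to one. The same then holds for an average over a fixed number of splits. So $\hat k=k$, and Theorem 3.1 handles the refit.

The notation of A.1 now refers to the training sample, on which (A13) holds. Put $y=\beta-b$.

**No underfitting.** For $t<k$, put $w=v_t-v_{t+1}$ and $z=v_{t+1}+y$, and let $a$ be the entering index. Since $w^T\Gamma w=(s_a^{J_t})^2$, regularity gives $\|w\|\ge c\rho_t\ge c/2$. At a test point, the step lowers the squared error by
$$(\mathbf X_i^Tw)(\mathbf X_i^Tw+2\mathbf X_i^Tz+2\epsilon_i).\tag{A14}$$
Given $\beta$, the weights and the training data, this has mean $w^T\Sigma w+2w^T\Sigma z$.

Let $x=v_{t+1}+y-u^{J_t}(y)$. The vector $\Gamma v_{t+1}$ vanishes on the support of $w$. The vector $y-u^{J_t}(y)$ is supported on $J_t$, where $\Gamma w$ vanishes. So $w^T\Gamma x=0$, and
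$$w^T\Sigma z=w_a\{\Sigma_{SS}u^{J_t}(y)\}_a-w^TE_Sx.$$
The first term is at most $C\tau\|w\|$ in absolute value, by (A4) and Lemma A.1(i).

Since $y=u^{J_0}(y)$, (A13) gives $\|E_Sx\|_\infty\le C\tau\rho_t$. Also $\|x\|\le C\sqrt k\rho_t$. Lemma A.1(iii) therefore gives
$$|w^TE_Sx|\le C\|w\|\rho_t\{\tau+(\delta+k^{-1/2})\delta\sqrt k\}\le C\tau\|w\|^2,$$
where we used $\delta^2\sqrt k=k^{3/2}/n_c\le\tau^2$. The mean of (A14) is thus at least $\|w\|^2/4$.

By Bernstein's inequality, simultaneously for all $t<k$, the test average differs from its mean by at most
$$C\|w\|(\|w\|+\|z\|+\sigma)\sqrt{\log(k)/n_v}\le C\tau\|w\|^2.$$
So each of these steps lowers the test error.

**No overfitting.** For $j\notin S$, let $h_j=e_j-\Gamma^{-1}\hat\Sigma_{Sj}\in\mathbb R^p$, where $e_j$ is the coordinate vector. Then $1\le\|h_j\|\le C$ and $h_j^T\hat\Sigma y=0$. The next step changes the fitted coefficients by a multiple $w$ of some $h_j$.

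Given the training design, $h_j^T\Sigma y=-h_j^TEy$ is linear in $\epsilon$. By (A2) and a union bound,
$$\max_{j\notin S}|h_j^T\Sigma y|\le C\sqrt{\frac{(k+\log p)\log p}{n_c}}\,\frac{\sigma}{\sqrt{n_c}}=o(\sigma/\sqrt{n_c}).\tag{A15}$$

The selection rule gives $\|w\|\ge c|s_{k+1}^S|$. Now $\sqrt{n_c}\,s_{k+1}^S=q^T\epsilon$, where $q=\mathbf Xh_{k+1}/\|\mathbf Xh_{k+1}\|$. The training rows, restricted to their first $k+1$ entries, have maximum norm $O_P(\sqrt{k+\log n_c})$. Hence $\|q\|_\infty=o_P(1)$, and the Berry–Esseen theorem shows that $q^T\epsilon/\sigma$ converges in law to $N(0,1)$. It follows that $\sigma/\sqrt{n_c}=O_P(\|w\|)$.

By (A15), the conditional mean increase in test error is
$$w^T\Sigma w-2w^T\Sigma y\ge\{1/3-o_P(1)\}\|w\|^2.$$
Its conditional standard deviation is at most $C\|w\|(\|w\|+\|y\|+\sigma)/\sqrt{n_v}$. This is $o_P(\|w\|^2)$, since $\|y\|\le C\sigma$ and $n_c/n_v\to0$. Chebyshev's inequality completes the proof. ∎

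### A.6. Proofs of Theorem 3.3 and Corollary 3.1

**The design.** After changing signs of columns, assume that the active coefficients are positive. Put $\varphi=\beta_S/\|\beta\|$. Take independent $Z\sim N(0,1)$, $G\sim N(0,I_k-\varphi\varphi^T)$ and $\chi\sim\mathrm{Bernoulli}(1/2)$. The first $k+1$ entries of a row are
$$\big(Z\varphi+\sqrt2\,\chi G,\ \ (2\chi-1)Z\big),$$
and the remaining entries are independent standard normals. The covariance is $I$. Given $\chi$, the row is centred Gaussian with covariance at most $2I$, so $K=3$ is valid.

Put $g=\sqrt2\,n^{-1}\sum_i\chi_iZ_iG_i$, which is orthogonal to $\beta$. Direct calculation gives
$$\zeta:=\mathbf X_S^TY/n=\tilde\beta+\|\beta\|g,\qquad\mathbf X_S^TX_{k+1}/n=\kappa\varphi+g,\tag{A16}$$
where $\tilde\beta=\|Z\|_n^2\beta+\mathbf X_S^T\epsilon/n$ and $\kappa=n^{-1}\sum_i(2\chi_i-1)Z_i^2=O_P(n^{-1/2})$.

We can write $g=\varsigma n^{-1/2}(\xi-\varphi\varphi^T\xi)$, where $\xi\sim N(0,I_k)$ and $\varsigma\to1$ in probability. Also $\|\varphi\varphi^T\xi\|_\infty=o_P(1)$. Since $n\ge k\log k$, we have $\delta=\sqrt{k/n}\to0$, and with probability tending to one,
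$$\|\tilde\beta-\beta\|_\infty\le\delta,\qquad\|\zeta\|_\infty\le C,\qquad\|E_S\|\le C\delta.$$

**The case $m_*\ge C_1\sqrt n$.** Fix a large constant $L$. The constants $C$ below do not depend on it. Put $T=\lfloor m_*\mathbb P(\xi_1\ge2L)/8\rfloor$. With probability tending to one, at least $4T$ of the indices counted by $m_*$ have $\xi_a\ge2L$. Call these *favoured*. They satisfy
$$\zeta_a\ge\beta_{\max}+(L-2)\delta,\qquad\pi_a\le1+2\delta.$$

Suppose that the first $2T$ selections are all active. Let $\hat\beta_t$ be the fit after $t$ steps, and let $z_t$ be the absolute score of the next variable selected. Define $\Lambda_t\ge0$ by
$$t\Lambda_t^2=\sum_{i<t}z_i^2=\zeta^T\hat\beta_t=\hat\beta_t^T\Gamma\hat\beta_t.$$
Since $\|\zeta\|_\infty\le C$, we have $\|\hat\beta_t\|\le C\sqrt t$ and $\Lambda_t\le C$ for $1\le t\le2T$.

At any step $t<2T$, at least $2T$ favoured indices remain. Since $\|E_S\hat\beta_t\|\le C\delta\sqrt t$, one of them has $|(E_S\hat\beta_t)_a|\le C\delta$. The numerator of its score is $\zeta_a-(E_S\hat\beta_t)_a$. Therefore, for large $L$,
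$$z_t\ge\frac{\beta_{\max}+(L-C)\delta}{1+C\delta}\ge\beta_{\max}+L\delta/2.$$
The same lower bound holds for $\Lambda_t$. Using (A16) and $\|\hat\beta_t\|_1\le t\Lambda_t(1+C\delta)$, we obtain
$$\|\beta\|\,g^T\hat\beta_t=t\Lambda_t^2-\tilde\beta^T\hat\beta_t\ge t\Lambda_t\{\Lambda_t-(\beta_{\max}+\delta)(1+C\delta)\}\ge t\delta.$$
Thus $g^T\hat\beta_t\ge t/(2\sqrt n)$.

By the second identity in (A16), uniformly over $t<2T$,
$$\langle X_{k+1},Y-\mathbf X_S\hat\beta_t\rangle_n=-g^T\hat\beta_t+O_P(\delta).$$
Also $\|X_{k+1}\|_n\to1$ in probability. So for $T\le t<2T$, the absolute score of variable $k+1$ is at least $T/(4\sqrt n)$. That variable is not selected and $\pi_{k+1}\le2$, so $z_t\ge T/(8\sqrt n)$ at all these steps. This contradicts $\Lambda_{2T}\le C$ once $C_1$ is large.

**The case $p\ge2k$ and $k\log p\ge C_1n$.** At the first step, all active scores are bounded by $C$. Given $Y$, the variables $\langle X_j,Y\rangle_n$ for $j>k+1$ are iid $N(0,\|Y\|_n^2/n)$. With probability tending to one, $\|Y\|_n^2\ge k/2$ and $\max_j\|X_j\|_n\le2$, and the largest weighted spurious score is at least $c\sqrt{k\log(p)/n}$. For large $C_1$, the first selection is spurious. ∎

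**Proof of Corollary 3.1.** Take $N(0,1)$ errors and, given $\beta$, the design above. For case (a), draw the active coefficients independently and uniformly from $[1,1+2/D]$. For case (b), set them all equal to one. Assumptions 1, 2, and 3.2 hold with $\eta=\beta_0=1$.

In both cases, $m_*$ is bounded below by a binomial variable with mean $k\min(1,D\delta/2)\to\infty$. So, with probability tending to one,
$$\frac{m_*}{\sqrt n}\ge\frac14\min\Big\{\frac k{\sqrt n},\frac Nn\Big\}.$$
If $k\log p\le N$, then $n\le2c_0N\le2c_0k^2$, and the right side exceeds $C_1$ for small $c_0$. Otherwise $n\le2c_0k\log p$ and $\log p\ge\sqrt k$, so $p\ge2k$. In either case, Theorem 3.3 applies conditionally on $(\beta,\pi)$. ∎
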